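# Perfect Privacy Without Knowing the Distribution: A Universal Strong Functional Representation Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent observes private data $X$ and useful data $Y$ on finite alphabets. It discloses $U$, which must be independent of $X$ and should make $I(Y;U)$ large. Mechanisms based on functional representation need the exact channel $P_{Y|X}$. We consider an agent who knows only a family containing $P_{XY}$.

Let $D$ be the largest dimension, over $x$, of the linear span of the possible vectors $P_{XY}(x,\cdot)$. We show that one mechanism is perfectly private for every member of the family and comes within $\log D+6$ bits of the best mechanism designed for that member. The term $\log D$ cannot be improved in general. For $n$ samples of an unknown memoryless source, or of an unknown hidden Markov source with a bounded number of states, the loss is $O(\log n)$.

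We then find the exact coefficient of $\log n$ for strictly positive memoryless sources whose channel rows vary independently over two kinds of models. Each parameter of an exponential family with integer statistics costs $\frac12\log n$. Each parameter of a smooth, aperiodic algebraic model that is curved in every direction costs only $\frac14\log n$.

## I. Introduction

Information theoretic privacy mechanism design asks how much can be disclosed about useful data $Y$ while correlated private data $X$ is protected. In [4], perfect privacy is studied for an agent who sees only $Y$. In [2], the agent also sees $X$, and mechanisms are obtained from the Functional Representation Lemma. In [1], Zamani, Oechtering and Skoglund treat both scenarios with leakage $I(X;U)\le\epsilon<I(X;Y)$. They extend the Strong Functional Representation Lemma (SFRL) of [3], and show that with direct access the optimal utility is within a logarithmic term of $H(Y|X)+\epsilon$. Further mechanisms are given in [5]. At zero leakage, recent results on channel simulation [6], [7] determine the optimum up to an additive constant.

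All these mechanisms are computed from $P_{Y|X}$, and a small error in this channel can destroy perfect privacy. In [8], the extra leakage caused by using an estimated distribution is bounded. Privacy guarantees over a class of distributions are formalized in [9]. Exactly unbiased bits can be extracted from an unknown memoryless source [10], but a private disclosure must also be informative about $Y$ to a user who does not have $X$.

In this paper we ask how much utility is lost when the leakage must be exactly zero and the distribution is unknown. The results form two parts.

**Part I (*Privacy-utility trade-off for an arbitrary family*):** We prove a universal SFRL. Its loss is controlled by a linear dimension $D$, and it needs no sufficient statistic. We apply it to hidden Markov sources, to agents without direct access, and to non-zero leakage.

**Part II (*Privacy-utility trade-off for memoryless models*):** Under the assumptions of Section II-B, we determine the smallest possible loss up to $o(\log n)$. In universal compression, each parameter of a regular model costs $\frac12\log n$ [11]. For perfect privacy the cost depends on statistical curvature in the sense of [12].

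Our contributions are the following.

**(i)** A single perfectly private mechanism within $\log D+6$ bits of the informed optimum, for any family on finite alphabets.

**(ii)** Matching upper and lower bounds of $\frac12\log n$ per flat parameter and $\frac14\log n$ per curved parameter, for the memoryless models of Section II-B.

**(iii)** The main tool behind both, which replaces the minimum of exponential variables in [3] by a random linear program. Its analysis adapts an argument of Dyer, Frieze and McDiarmid [13].

**Notation:** The alphabets $\mathcal X$ and $\mathcal Y$ are finite, and $\log$ has base 2. For a joint distribution $P$ we write $W(y|x)=P_{Y|X}(y|x)$ and $W_x=W(\cdot|x)$. The symbol $\pi$ denotes the law of a vector of independent unit-mean exponential variables, indexed by the set under discussion. Products, quotients and exponentials of vectors are taken coordinatewise. The positive constants $c,C$ may change from line to line.

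## II. System Model and Problem Formulation

### A. Privacy-utility trade-off for an arbitrary family

A mechanism with direct access is a kernel $K=P_{U|XY}$. An agent who knows $P$ can approach the utility

$$h_\epsilon(P)=\sup_{K:\ I_P(X;U)\le\epsilon}I_P(Y;U).$$

Let $\mathcal P$ be a nonempty family of joint distributions. We call $K$ *universal for $\mathcal P$* if $I_P(X;U)=0$ for every $P\in\mathcal P$. Its *regret* at $P$ is

$$R(K,P)=h_0(P)-I_P(Y;U).$$

We measure the size of the family by

$$\mathcal V_x=\operatorname{span}\{P(x,\cdot):P\in\mathcal P\}\subseteq\mathbb R^{\mathcal Y},\qquad D(\mathcal P)=\max_x\dim\mathcal V_x .$$

**Remark 1.** As in [1], utility is mutual information under the true distribution. Only the mechanism has to be chosen without knowing it. If $W$ is known and $P_X$ is arbitrary, then $D=1$.

**Remark 2.** We allow $U$ to be a real vector. Quantizing it preserves perfect privacy and loses arbitrarily little utility.

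### B. Privacy-utility trade-off for memoryless models

Let $|\mathcal X|\ge2$. For each $x$, let $\mathcal M_x$ be a nonempty set of distributions on $\mathcal Y$. The family $\mathcal P_n$ consists of all product laws $P^n$ with $P_X$ arbitrary and $W_x\in\mathcal M_x$ for every $x$. Thus the rows of the channel vary independently.

An *equation* of a set $\mathcal M$ is a real homogeneous polynomial on $\mathbb R^{\mathcal Y}$ that vanishes on $\mathcal M$. Let $w\in\mathcal M$ be strictly positive.

**Definition 1.** $\mathcal M$ is *flat of dimension $d$ at $w$* if there are integer vectors $t_1,\dots,t_d$, with $\mathbf 1,t_1,\dots,t_d$ linearly independent, such that the exponential family $w_\theta\propto we^{\theta\cdot t}$ has two properties. Its closure contains $\mathcal M$, and $w_\theta\in\mathcal M$ for all $\theta$ near $0$.

**Definition 2.** $\mathcal M$ is *curved of dimension $d$ at $w$* if there is an analytic map $\theta\mapsto w_\theta\in\mathcal M$, defined near $0\in\mathbb R^d$ with $w_0=w$, such that the following hold for the scores $t_j=\partial_j\ln w_\theta|_{\theta=0}$.

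1. *Algebraic smoothness.* The vectors $\mathbf 1,t_1,\dots,t_d$ are linearly independent, and the gradients at $w$ of the equations of $\mathcal M$ span a space of dimension $|\mathcal Y|-1-d$.
2. *Curvature.* For every real $v\neq0$, the vector $\partial_v^2\ln w_\theta|_{\theta=0}$ is not in $\operatorname{span}(\mathbf 1,t_1,\dots,t_d)$.
3. *Aperiodicity.* If $\xi$ is real and all equations of $\mathcal M$ vanish at $we^{i\xi}$, then $e^{i\xi}$ is a constant vector.

A known row is flat with $d=0$. A completely unknown row is flat with $d=|\mathcal Y|-1$. Mixture models in general position are curved, as the next result shows.

**Proposition 1.** Let $\mathcal M$ be convex of dimension $d$, and let $w>0$ lie in its relative interior. Parametrize $\mathcal M$ by $w_\theta=w(1+\theta\cdot t)$. If no nonzero polynomial of degree at most two vanishes at all the points $t(y)\in\mathbb R^d$, then $\mathcal M$ is curved at $w$.

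*Proof.* The equations are generated by the linear forms vanishing on the span of $\mathcal M$, which gives condition 1. Condition 2 holds because $\partial_v^2\ln w_\theta|_0=-(v\cdot t)^2$. In condition 3 we have $e^{i\xi}=z_0+z\cdot t$ for some complex $z_0,z$. The polynomial $|z_0+z\cdot t|^2-1$ then vanishes at every $t(y)$. It is therefore identically zero, and $z=0$. ∎

## III. Relation Between the Problems

We compare universal and informed mechanisms through an upper bound from [1]. For $P_Y(y)>0$ and $s>0$, put

$$g_y(s)=\frac{\Pr\{W(y|X)\ge s\}}{P_Y(y)}.$$

Let $V$ be uniform on $[0,1]$ and independent of everything else. The nonincreasing function $g_y$ is the density of $VW(Y|X)$ given $Y=y$. Define

$$\bar h(P)=\mathbb E\log g_Y\big(VW(Y|X)\big).$$

This is the bound $U_2^0$ of [1, Theorem 4], which rests on [3, Proposition 1]. That theorem gives

$$H(Y|X)-\log(I(X;Y)+1)-4\ \le\ h_0(P)\ \le\ \bar h(P).\tag{1}$$

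In the next two lemmas, $L$ is the maximum of $\log(1/P_Y(y))$ over the support of $Y$.

**Lemma 1.** Let $U=(U_y)_{y\in\mathcal Y}$ have marginal law $\pi$, and let $D\ge1$. If an event $\mathcal G$ of probability $1-\beta$ satisfies $\mathbb E[\mathbf 1_{\mathcal G}U_Y/W(Y|X)]\le D$, then

$$I(Y;U)\ge\bar h(P)-\log D-6-\beta L.$$

**Lemma 2.** Let $U$ be independent of $X$, let $M\ge1$, and let $\beta=\Pr\{P_{Y|XU}(Y|X,U)>1/M\}$. Then

$$I(Y;U)\le\bar h(P)-(1-\beta)\log M+1+\beta L.$$

Both lemmas are proved in Appendix A.

## IV. Main Results

### A. Privacy-utility trade-off for an arbitrary family

For a known row $w$, the representation in [3] selects the letter that minimizes $E_y/w(y)$, where $E\sim\pi$. The next lemma extends this from one row to a subspace of rows.

**Lemma 3.** Let $\mathcal S$ be finite, and let $\mathcal V\subseteq\mathbb R^{\mathcal S}$ be a subspace of dimension $D$ that contains a strictly positive vector. There are measurable functions $k_y(u)\ge0$, $y\in\mathcal S$, such that, for $E\sim\pi$,

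$$\sum_yk_y(u)f(y)=\sum_yf(y)\quad\text{for all }u\text{ and all }f\in\mathcal V,\tag{2}$$

$$\mathbb E\,k_y(E)=1\quad\text{for all }y,\tag{3}$$

$$\mathbb E\sum_yk_y(E)E_y\le D.\tag{4}$$

*Proof.* See Appendix B. ∎

**Theorem 1 (Universal SFRL).** For every nonempty family $\mathcal P$ on finite alphabets, there is one mechanism with direct access such that, under every $P\in\mathcal P$, the output $U$ has law $\pi$, is independent of $X$, and satisfies

$$I_P(Y;U)\ \ge\ \bar h(P)-\log D(\mathcal P)-6\ \ge\ h_0(P)-\log D(\mathcal P)-6.\tag{5}$$

In particular,

$$H(Y|U)\le I(X;Y)+\log(I(X;Y)+1)+\log D(\mathcal P)+10.$$

Conversely, for every integer $D\ge1$ there is a family with $D(\mathcal P)=D$ on which every universal mechanism has worst-case regret at least $\log D$.

*Proof.* For each $x$ with $\mathcal V_x\ne\{0\}$, apply Lemma 3 to $\mathcal V_x$ on the union of the supports of its vectors. Call the resulting functions $k_y^x$, and put $k_y^x=1$ for all other pairs $(x,y)$.

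On input $(x,y)$, disclose $U$ with law $k_y^x(u)\pi(du)$. By (3), this is a probability measure. Under any $P\in\mathcal P$ we have $W_x\in\mathcal V_x$, so (2) gives

$$P_{U|X=x}(du)=\sum_yW(y|x)k_y^x(u)\,\pi(du)=\pi(du).$$

In the next expectation the unknown channel cancels:

$$\mathbb E\left[\frac{U_Y}{W(Y|X)}\,\middle|\,X=x\right]=\sum_{y:\,W(y|x)>0}\mathbb E\big[k_y^x(E)E_y\big]\le D(\mathcal P).$$

Lemma 1 with $\beta=0$, together with (1), proves the stated bounds.

For the converse, take all distributions on $\{0,1\}\times\{1,\dots,D\}$ with uniform $X$. Privacy under the deterministic channels forces $K(\cdot|0,y)=K(\cdot|1,y')$ for all $y,y'$, so the utility is always zero. However, $h_0(P)=\log D$ when $Y$ is uniform and independent of $X$. ∎

**Remark 3.** For $D=1$, smaller constants are known [6], [7]. The new content of Theorem 1 is the case $D>1$.

**Corollary 1 (Sources with memory).** One mechanism on $(X^n,Y^n)$ is universal for all hidden Markov sources with at most $J$ states. Its regret at each of them is at most

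$$J^2|\mathcal X||\mathcal Y|\log(n+1)+\log J+6.$$

*Proof.* Such a source has the form $P(x^n,y^n)=\nu^{\mathsf T}A_{x_1y_1}\cdots A_{x_ny_n}\mathbf 1$ with $J\times J$ matrices. This expression is linear in $\nu$ and has degree $n$ in the matrix entries. Expanding it in monomials gives $D\le J(n+1)^{J^2|\mathcal X||\mathcal Y|}$. ∎

By (1), this mechanism has utility $H(Y^n|X^n)-O(\log n)$. Not knowing the source therefore costs nothing in rate.

**Corollary 2 (No direct access).** There is a mechanism that reads only $Y^n$, is universal for all memoryless sources, and satisfies

$$I(Y^n;U)\ge n\big(H(Y)-\log|\mathcal X|\big)-|\mathcal X||\mathcal Y|\log(n+1)-6.$$

*Proof.* The vectors $W^n(\cdot|x^n)$, over all $W$ and $x^n$, span a space of dimension at most $|\mathcal X|^n(n+1)^{|\mathcal X||\mathcal Y|}$. Apply Theorem 1, with constant private data, to all distributions in this space. The output has law $\pi$ given any $x^n$, and (5) applies to $P_Y^n$. ∎

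For a leakage matrix of rank $|\mathcal X|$, this matches in rate the bound $H(Y)-\log\operatorname{rank}P_{X|Y}$ for a known distribution [4].

**Corollary 3 (Non-zero leakage).** For every $\epsilon\ge0$, one mechanism with direct access satisfies, under every $P\in\mathcal P$, both $I(X;U')\le\epsilon$ and

$$I(Y;U')\ge h_0(P)+\mathbb E\min\{\epsilon,\iota\}-\log D(\mathcal P)-9,\qquad \iota=\log\frac{W(Y|X)}{P_Y(Y)}.$$

*Proof.* See Appendix B. ∎

For a memoryless source and $\epsilon\le n(I(X;Y)-c)$ with $c>0$ fixed, Hoeffding's inequality gives $\mathbb E\min\{\epsilon,\iota\}=\epsilon-o(1)$. The upper bound $nH(Y|X)+\epsilon$ of [1] is then met within $O(\log n)$ without knowing the source.

### B. Privacy-utility trade-off for memoryless models

Call $P\in\mathcal P_1$ *regular* if it is strictly positive and each $\mathcal M_x$ is flat or curved at $W_x$, with dimension $d_x$. Put

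$$\rho(P)=\sum_x\rho_x,\qquad \rho_x=\begin{cases}d_x/2,&\mathcal M_x\text{ is flat at }W_x,\\ d_x/4,&\mathcal M_x\text{ is curved at }W_x.\end{cases}$$

**Theorem 2.** Consider the model of Section II-B.

(a) There are mechanisms $K_n$, depending only on the sets $\mathcal M_x$ and universal for $\mathcal P_n$, such that for every regular $P$,

$$R(K_n,P^n)\le(\rho(P)+o(1))\log n.$$

(b) For every sequence of mechanisms $K_n$ universal for $\mathcal P_n$ and every regular $P$,

$$R(K_n,P^n)\ge(\rho(P)-o(1))\log n.$$

*Proof.* See Appendix C. ∎

Part (b) holds at every regular $P$, even for a mechanism tuned to that $P$. The converse for universal compression [11], by contrast, allows a null set of exceptions.

**Remark 4.** The intuition for the coefficient $\frac14$ is as follows. Exact privacy is an analytic identity in the parameter, so it also holds for imaginary parameters. There it constrains the Fourier transform of the posterior law of the score, a statistic with spread $\sqrt n$. In a flat model the constraint is effective up to frequencies of order one, which forces $\sqrt n$ posterior atoms per parameter. In a curved model, errors at frequencies well above $n^{-1/4}$ can be repaired on an event of negligible probability. Then about $n^{1/4}$ atoms per parameter suffice.

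### Special case: completely unknown channel

If every $\mathcal M_x$ is the whole simplex, the optimal regret at every strictly positive $P$ is

$$\Big(\tfrac12|\mathcal X|(|\mathcal Y|-1)+o(1)\Big)\log n.$$

### Example

Let $X$ be binary with both values of positive probability, and let $Y$ be ternary. Suppose that $W_0$ is known and strictly positive, while $W_1$ depends on an unknown $\theta\in(0,1)$.

- The Hardy–Weinberg model $W_1=(\theta^2,\,2\theta(1-\theta),\,(1-\theta)^2)$ is flat. The optimal regret is $(\frac12+o(1))\log n$.
- The linkage model $W_1=\frac14(2+\theta,\,2-2\theta,\,\theta)$ is convex, and its score takes three distinct values. By Proposition 1 it is curved. The optimal regret is $(\frac14+o(1))\log n$.

## V. Conclusion

With direct access to the private data, exact perfect privacy over a family costs at most $\log D+6$ bits more than it does for a known distribution. For regular memoryless models with independently varying rows, the optimal cost is $\frac12\log n$ per flat parameter and $\frac14\log n$ per curved parameter.

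We make no claim of computational efficiency. The exact coefficient remains open for hidden Markov sources, for parameters shared between rows, and at points where a model is neither flat nor curved.

## Appendix A

### Proofs for Section III

In this appendix, $W$ alone stands for the random variable $W(Y|X)$.

***Proof of Lemma 1:*** Define

$$r(y,u)=e^{u_y}\int_0^\infty\frac1{D\lambda}\,g_y\!\Big(\frac{u_y}{D\lambda}\Big)\frac{d\lambda}{(1+\lambda)^2}.$$

This function has mean one under $P_Y\times\pi$, and so does $(1+r)/2$. The variational bound for relative entropy gives

$$I(Y;U)\ge\mathbb E\log\frac{1+r(Y,U)}2\ge\mathbb E[\mathbf 1_{\mathcal G}\log r(Y,U)]-1.$$

Put $Z=U_Y/(DW)$ and restrict the integral to $\lambda\ge Z/V$. Since $g_y$ is nonincreasing,

$$r(Y,U)\ge\frac{g_Y(VW)}{D}\int_{Z/V}^\infty\frac{d\lambda}{(1+\lambda)^3}=\frac{g_Y(VW)}{2D(1+Z/V)^2}.$$

We have $\mathbb E[\mathbf 1_{\mathcal G}Z]\le1$, so Jensen's inequality gives

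$$\mathbb E\log(1+\mathbf 1_{\mathcal G}Z/V)\le\int_0^1\log(1+1/v)\,dv=2.$$

Finally, $\log g_y\le L$, so $\mathbb E[\mathbf 1_{\mathcal G}\log g_Y(VW)]\ge\bar h-\beta L$. Combining these bounds proves the lemma. ∎

***Proof of Lemma 2:*** Let $r(y,u)=P_{Y|U}(y|u)/P_Y(y)$. Let $r_y^*$ be the nonincreasing rearrangement of $r(y,\cdot)$ with respect to $P_U$. It is a probability density on $[0,1]$, and we extend it by zero. Let $\mathcal G=\{P_{Y|XU}(Y|X,U)\le1/M\}$.

Given $(x,y)$, the density of $U$ with respect to $P_U$ is $P_{Y|XU}(y|x,u)/W(y|x)$. Its restriction to $\mathcal G$ is at most $1/(MW(y|x))$ and has integral at most one. The Hardy–Littlewood rearrangement inequality gives

$$\mathbb E\big[\mathbf 1_{\mathcal G}\log(1+Mr(Y,U))\big]\le\mathbb E\log\big(1+Mr_Y^*(MVW)\big).$$

The function $s\mapsto\frac12(1+Mr_y^*(Ms))$ is a probability density on $[0,1]$. By Gibbs' inequality, the right side is therefore at most $\bar h+1$. Hence

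$$\mathbb E[\mathbf 1_{\mathcal G}\log r]\le\bar h+1-(1-\beta)\log M.$$

Outside $\mathcal G$ use $\log r\le L$, and recall that $I(Y;U)=\mathbb E\log r$. ∎

## Appendix B

### Proofs for *Privacy-utility trade-off for an arbitrary family*

***Proof of Lemma 3:*** For a strictly positive vector $z$, let

$$\mathcal K_z=\{k\ge0:\ k-z\perp\mathcal V\}.$$

This polytope contains $z$. It is bounded because $\mathcal V$ contains a strictly positive vector.

*Step 1: A random linear program.* Following the method of [13], we show that for every $\psi\in\mathbb R^{\mathcal S}$,

$$\mathbb E\min_{k\in\mathcal K_z}\langle\psi+E,k\rangle\le\langle\psi,z\rangle+D\max_yz_y.\tag{6}$$

The left side is finite and convex in $z$, hence continuous on the open positive orthant. It suffices to treat a dense set of $z$.

Call $B\subseteq\mathcal S$ a basis if the restriction map $\mathcal V\to\mathbb R^B$ is bijective. Outside finitely many hyperplanes of values $z$, the program is nondegenerate: the support of every vertex of $\mathcal K_z$ is a basis.

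Write $\gamma=\psi+E$, and let $f_B\in\mathcal V$ agree with $\gamma$ on $B$. The vertex with support $B$ is optimal exactly on the event

$$\Omega_B=\{\gamma_y\ge f_B(y)\text{ for all }y\notin B\}.$$

Ties have probability zero, so these events, taken over the vertices, partition the sample space almost surely. On $\Omega_B$ the minimum equals

$$\langle f_B,z\rangle=\langle\gamma,z\rangle-\sum_{y\notin B}z_y\big(\gamma_y-f_B(y)\big).$$

Condition on $(\gamma_y)_{y\in B}$ and on $\Omega_B$. The remaining variables $E_y$ are independent, and each is conditioned to exceed a fixed threshold. For every real $s$ we have $\mathbb E[E_y-s\mid E_y\ge s]\ge1$. Thus each $\gamma_y-f_B(y)$ with $y\notin B$ has conditional mean at least one.

The expected minimum is therefore at most $\langle\psi,z\rangle+\mathbb E\sum_{y\in B}z_y$, where $B$ is the optimal basis. Since $|B|=D$, this proves (6).

*Step 2: Enforcing (3).* Consider the set

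$$\mathcal C=\big\{(\mathbb Ek(E),s):\ k\text{ is measurable with values in }\mathcal K_{\mathbf 1},\ s\ge\mathbb E\langle k(E),E\rangle\big\}.$$

It is convex. It is closed because the admissible maps $k$ form a weakly compact subset of $L^2(\pi)$. The lemma says that $(\mathbf 1,D)\in\mathcal C$.

Suppose not. Strict separation gives $\psi$ and $\lambda\ge0$ with

$$\langle\psi,\mathbf 1\rangle+\lambda D<\langle\psi,\mu\rangle+\lambda s\quad\text{for all }(\mu,s)\in\mathcal C.$$

The constant map $k=\mathbf 1$ shows that $\lambda\ne0$, so we may take $\lambda=1$. Choosing $k(u)$ to be a vertex that minimizes $\langle\psi+u,k\rangle$ now contradicts (6) at $z=\mathbf 1$. ∎

***Proof of Corollary 3:*** Take $U$ from Theorem 1. Let $\phi:\mathcal Y\to\{0,1\}^{\lfloor\epsilon\rfloor}$ be an independent uniformly random map, and disclose $U'=(U,\phi,\phi(Y))$. Then $I(X;U')\le\epsilon$.

Put $N=-\log P_{Y|U}(Y|U)-\iota$. By Jensen's inequality over $\phi$,

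$$H(Y|U')\le\mathbb E\log\Big(1+\frac{2^{-\lfloor\epsilon\rfloor}}{P_{Y|U}(Y|U)}\Big)\le\mathbb E(\iota-\epsilon)^++\mathbb EN^++2.$$

Independence of $X$ and $U$, together with $P_{Y|XU}\le1$, gives $\mathbb E2^{-N}\le1$. Hence $\mathbb EN^-\le\log(1+\mathbb E2^{-N})\le1$. Since $\mathbb EN=H(Y|X)-I(Y;U)$, we obtain

$$I(Y;U')\ge I(Y;U)+\mathbb E\min\{\epsilon,\iota\}-3.$$

Now apply (5). ∎

## Appendix C

### Proofs for *Privacy-utility trade-off for memoryless models*

Put $m=|\mathcal X|(|\mathcal Y|-1)$ and fix a letter $y_0$. Fix $x^n$, with letter counts $n_x$.

The *type* $a$ of $y^n$ is the matrix of counts of the pairs $(x_j,y_j)$, and $a_x$ is its row $x$. Dropping column $y_0$ identifies the set $\mathcal A$ of types with a subset of $\mathbb Z^m$, and $|\mathcal A|\le(n+1)^m$. Let $N(a)$ be the number of sequences of type $a$. A *frequency* $\xi$ is a real matrix, taken modulo $2\pi$, whose column $y_0$ is zero.

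Let $F_W(a)$ be the probability of type $a$ given $x^n$ under the channel $W$. Let $\mathcal F$ be the span of the $F_W$ over all channels in the model. We extend its elements by zero outside $\mathcal A$.

By Hilbert's basis theorem, we can fix finitely many equations that generate all equations of $\mathcal M_x$. We call them the *generators* of row $x$. Put $b=\lceil\sqrt n\rceil$. Fix a smooth function $\chi$ that is supported in $(-2,2)^m$ and equals one on $[-1,1]^m$. For $a^0\in\mathcal A$, define

$$\widehat F(a^0,\xi)=\sum_aF(a)\,\chi\Big(\frac{a-a^0}b\Big)e^{-i\xi\cdot a}.$$

The next lemma turns an equation of the model into an operator that annihilates $\mathcal F$. For densities, this idea goes back to work on similar tests [14]. The iteration is the usual non-stationary phase argument.

**Lemma 4.** For each integer $r\ge1$ there is a constant $C_r$, independent of $n$, $x^n$, $a^0$ and $\xi$, such that for every $F\in\mathcal F$ and every generator $p$ of row $x$,

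$$\big|p\big(n^{-1}a^0_xe^{i\xi_x}\big)\big|^r\,\big|\widehat F(a^0,\xi)\big|\le C_rb^{-r}\|F\|_1.$$

*Proof.* Write $p(z)=\sum_{|\alpha|=\nu}p_\alpha z^\alpha$. Let $(a_x)_\alpha$ be the product over $y$ of the falling factorials $(a(x,y))_{\alpha(y)}$. Let $a-\alpha$ mean subtraction in row $x$.

For any function $g$ on $\mathbb Z^m$, the multinomial formula gives

$$\sum_aF_W(a)\,(a_x)_\alpha\,g(a-\alpha)=(n_x)_\nu\,W_x^\alpha\;\mathbb E\,g(a').$$

Here $a'$ is a random type with $n_x-\nu$ trials in row $x$, and both sides are zero if $n_x<\nu$. Since $p(W_x)=0$, linearity gives

$$\sum_aF(a)\sum_\alpha p_\alpha n^{-\nu}(a_x)_\alpha\,g(a-\alpha)=0\qquad\text{for all }F\in\mathcal F.$$

Put $v=a_x^0/n$ and take $g(a)=\psi(a)e^{-i\xi\cdot a}$. The identity becomes

$$p(ve^{i\xi_x})\sum_aF(a)\psi(a)e^{-i\xi\cdot a}=-\sum_aF(a)(\mathsf T\psi)(a)e^{-i\xi\cdot a},\tag{7}$$

where

$$(\mathsf T\psi)(a)=\sum_\alpha p_\alpha e^{i\xi_x\cdot\alpha}\big[n^{-\nu}(a_x)_\alpha\psi(a-\alpha)-v^\alpha\psi(a)\big].$$

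Regard $a$ as a real variable, and put $\|\psi\|_{(j)}=\max_{|\kappa|\le j}b^{|\kappa|}\sup|\partial^\kappa\psi|$. Within distance $O(b)$ of $a^0$, the polynomial $n^{-\nu}(a_x)_\alpha-v^\alpha$ is $O(1/b)$. Its derivatives of order $j\ge1$ there are $O(n^{-j})=O(b^{-1-j})$.

Applying the mean value theorem to $\psi(a-\alpha)-\psi(a)$, we get

$$\|\mathsf T\psi\|_{(j-1)}\le Cb^{-1}\|\psi\|_{(j)}$$

for $\psi$ supported in this region. Each application of $\mathsf T$ enlarges the support by $O(1)$. Apply (7) $r$ times, starting from $\psi(a)=\chi((a-a^0)/b)$. ∎

**Lemma 5.** Let $\mathcal M_x$ be flat or curved at $w$. As $\eta\to0$, the set of row frequencies $\xi$ with $|p(we^{i\xi})|\le\eta$ for all generators $p$ has volume $O(\eta^{|\mathcal Y|-1-2\rho_x})$.

*Proof.* Write $d=d_x$.

*Flat case.* Choose $|\mathcal Y|-1-d$ linearly independent integer vectors $\alpha$ orthogonal to $\mathbf 1,t_1,\dots,t_d$. Each binomial $(z/w)^{\alpha^+}-(z/w)^{\alpha^-}$ is an equation, hence a polynomial combination of the generators. On the set in question we therefore have $|e^{i\alpha\cdot\xi}-1|\le C\eta$ for each $\alpha$. The map $\xi\mapsto(\alpha\cdot\xi)_\alpha$ is a surjective homomorphism of tori, so the volume is $O(\eta^{|\mathcal Y|-1-d})$.

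*Curved case.* By aperiodicity and compactness, only an arbitrarily small neighborhood of $\xi=0$ matters. Let $G(u)$ be the vector of values $p(we^u)$ over the generators, and let $G',G''$ be its derivatives at zero. Condition 1 gives $\ker G'=\operatorname{span}(\mathbf 1,t_1,\dots,t_d)$.

Differentiating $G(\ln(w_\theta/w))=0$ twice gives

$$G''(v\cdot t,v\cdot t)=-G'\,\partial_v^2\ln w_\theta|_0 .$$

By condition 2, this vector has norm at least $c|v|^2$.

By homogeneity, adding a constant vector to $\xi$ does not change $|G(i\xi)|$. We may thus replace $\xi$ by $\zeta=v\cdot t+\xi_\perp$, with $\xi_\perp\perp\ker G'$. The pair $(v,\xi_\perp)$ is a system of linear coordinates for row frequencies near zero. The Taylor coefficients of $G$ are real, so

$$\operatorname{Im}G(i\zeta)=G'\xi_\perp+O(|\zeta|^3),\qquad\operatorname{Re}G(i\zeta)=-\tfrac12G''(\zeta,\zeta)+O(|\zeta|^4).$$

It follows that $|G(i\zeta)|\ge c(|\xi_\perp|+|v|^2)$ near zero. The volume is therefore $O(\eta^{|\mathcal Y|-1-d}\,\eta^{d/2})$. ∎

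***Proof of Theorem 2(a):***

*Step 1: An almost private mechanism.* Fix $\delta>0$. Partition $\mathcal A$ into cells by intersecting it with cubes of side $b$, and choose a type $a^0$ in each cell $\mathcal B$.

Consider the $(4b)^m$ frequencies whose entries are multiples of $2\pi/(4b)$. Call such a frequency *resonant* for $\mathcal B$ if

$$\big|p\big(n^{-1}a_x^0e^{i\xi_x}\big)\big|\le n^\delta/b\quad\text{for every }x\text{ and every generator }p\text{ of row }x.$$

On the sequences $y^n$ with type $a\in\mathcal B$, let $\mathcal V_{\mathcal B}$ be the span of the functions

$$\frac1{N(a)},\qquad\frac{\cos(\xi\cdot a)}{N(a)},\qquad\frac{\sin(\xi\cdot a)}{N(a)}\qquad(\xi\text{ resonant}).$$

Apply Lemma 3 in each cell. This gives functions $k_{y^n}(u)$ of $u\in\mathbb R_+^{\mathcal Y^n}$. Let $\bar k_u(a)$ be their average over the sequences of type $a$. By (2),

$$\sum_{a\in\mathcal B}(\bar k_u(a)-1)e^{i\xi\cdot a}=0\quad\text{for }\xi=0\text{ and for all resonant }\xi.\tag{8}$$

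In particular, $\sum_{a\in\mathcal B}|\bar k_u(a)-1|\le2|\mathcal B|$.

For $F\in\mathcal F$ and $a\in\mathcal B$, Fourier inversion gives

$$F(a)=(4b)^{-m}\sum_\xi\widehat F(a^0,\xi)e^{i\xi\cdot a}.$$

By (8), the resonant terms contribute nothing to $\langle F,\bar k_u-\mathbf 1\rangle$. Lemma 4 bounds the other terms. Summing over the cells,

$$|\langle F,\bar k_u-\mathbf 1\rangle|\le2|\mathcal A|\,C_rn^{-r\delta}\|F\|_1.\tag{9}$$

*Step 2: Exact correction.* Let $e_u$ be the orthogonal projection of $\bar k_u-\mathbf 1$ onto $\mathcal F$ in $\mathbb R^{\mathcal A}$. By (3) and linearity, $\int e_u\,\pi(du)=0$. By (9),

$$\|e_u\|_\infty\le\|e_u\|_2\le2|\mathcal A|^{3/2}C_rn^{-r\delta}.$$

Choose $r$ with $r\delta>3m/2+1$. Then $\|e_u\|_\infty\le1/n$ for all large $n$, uniformly in $u$ and $x^n$.

This holds for each fixed $\delta$, so it also holds along some sequence $\delta_n\to0$ that depends only on the model. We use $\delta_n$ in the construction. For the finitely many remaining $n$, we use the mechanism of Theorem 1.

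On input $(x^n,y^n)$ of type $a$, the mechanism $K_n$ discloses $U$ with the following density with respect to $\pi$:

$$\Big(1-\frac1n\Big)k_{y^n}(u)+\Big[\frac1n-\Big(1-\frac1n\Big)e_u(a)\Big].\tag{10}$$

Both terms are nonnegative, and their integrals are $1-1/n$ and $1/n$. Thus (10) is a mixture of two kernels, selected by an independent coin.

For every channel $W$ in the model, the density of $U$ given $x^n$ is

$$1+\Big(1-\frac1n\Big)\langle F_W,\ \bar k_u-\mathbf 1-e_u\rangle=1.$$

Hence $K_n$ is universal.

*Step 3: Utility.* Fix a regular $P$ and a small $\delta>0$. Take $n$ so large that $\delta_n\le\delta$. Let $\mathcal G$ be the event that the coin selects the first kernel and $\|a-nP\|_\infty\le n^{1/2+\delta}$. Its complement has probability $O(1/n)$.

For each $x^n$, at most $Cn^{m\delta}$ cells contain such a type. In each of them, $a^0/n=P+O(n^{-1/2+\delta})$. By homogeneity and Lipschitz continuity, every resonant frequency of such a cell satisfies

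$$|p(W_xe^{i\xi_x})|\le Cn^{-1/2+\delta}\quad\text{for all }x\text{ and all generators }p\text{ of row }x.$$

The same bound holds on the grid cube around that frequency. By Lemma 5, the number of resonant frequencies is at most

$$Cn^{m/2}\big(n^{-1/2+\delta}\big)^{m-2\rho}\le Cn^{\rho+m\delta}.$$

Applying (4) in each of these cells gives

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\frac{U_{Y^n}}{W^n(Y^n|X^n)}\Big]\le Cn^{\rho+2m\delta}.$$

In Lemma 1 we have $\beta=O(1/n)$ and $L=O(n)$. Together with (1), this yields

$$R(K_n,P^n)\le(\rho+2m\delta)\log n+O(1).$$

Since $\delta$ is arbitrary, part (a) follows. ∎

***Proof of Theorem 2(b):*** Let $d=\sum_xd_x$. Regret is nonnegative, so we may assume $d\ge1$.

*Step 1: The law of $U$ does not depend on the channel.* For each channel in the model, privacy makes the law of $U$ given $x^n$ the same for all $x^n$. Taking $x^n=(x,\dots,x)$ shows that this law depends only on the row $W_x$. This is true for two different letters $x$, and the rows vary independently. Hence the law is a fixed measure $\mu$.

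Fix the regular $P$, and fix $x^n$ with $n_x\ge nP_X(x)/2$ for all $x$. The other sequences $x^n$ have exponentially small total probability. Let $q_u$ be the posterior of $Y^n$ given $(x^n,u)$ under $P^n$.

Concatenate the row parameters into $\theta\in\mathbb R^d$, and put

$$\ell_\theta(x,y)=\ln\frac{W_\theta(y|x)}{W(y|x)}.$$

Since $W>0$, the density of $U$ given $x^n$ under $W_\theta$, relative to $\mu$, is $\mathbb E_{q_u}e^{\langle a,\ell_\theta\rangle}$. Hence, for $\mu$-almost every $u$,

$$\mathbb E_{q_u}e^{\langle a,\ell_\theta\rangle}=1\tag{11}$$

for a countable dense set of real $\theta$ near zero. By continuity and analytic continuation, (11) holds on a complex neighborhood of zero that does not depend on $n$.

*Step 2: Imaginary parameters.* Put $\bar a=\mathbb E[a\mid x^n]$ and $\tilde a=a-\bar a$. The scores have mean zero, and each row has a positive definite Fisher information matrix. Therefore $\operatorname{Re}\langle\bar a,\ell_{is}\rangle\ge cn|s|^2$ for small real $s$. By (11),

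$$\big|\mathbb E_{q_u}e^{\langle\tilde a,\ell_{is}\rangle}\big|\le e^{-cn|s|^2}.\tag{12}$$

Fix $0<\delta<1/4$. Put $\tau_j=n^{-\delta}$ for the parameters of flat rows and $\tau_j=n^{-1/4-\delta}$ for those of curved rows. For $v$ in a fixed bounded set, write

$$\langle\tilde a,\ell_{i\tau v}\rangle=iv\cdot S+\eta(v),\qquad S_j=\tau_j\langle\tilde a,\partial_j\ell_0\rangle.$$

Flat rows contribute nothing to $\eta$. Indeed, their nonlinear terms are constant in $y$, and each row of $\tilde a$ sums to zero. Consequently $\eta$ and its derivatives up to order $d+1$ are $O(|\tilde a|\,n^{-1/2-2\delta})$.

*Step 3: The posterior is spread out.* Call $y^n$ *typical* if $|\tilde a|\le n^{1/2+\delta}$. Define

$$Q(u)=\sup_{z\in\mathbb R^d}q_u\{\text{typical and }|S-z|\le1\},\qquad A(u)=\mathbb E_{q_u}\big[e^{|\tilde a|/\sqrt n}\,\mathbf 1\{\text{not typical}\}\big].$$

Choose a smooth, compactly supported $\varphi$ whose transform $\check\varphi(z)=\int\varphi(v)e^{iv\cdot z}dv$ is nonnegative and is at least one for $|z|\le1$. A multiple of the autocorrelation of a narrow bump has these properties.

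For a typical sequence, integration by parts gives

$$\int\varphi(v)e^{iv\cdot(S-z)+\eta(v)}dv=\check\varphi(S-z)+O\big(n^{-\delta}(1+|S-z|)^{-d-1}\big).$$

For any other sequence, the integral has modulus at most $Ce^{|\tilde a|/\sqrt n}$ when $n$ is large. By (12), the mean of the integral under $q_u$ has modulus at most

$$C\prod_j(\sqrt n\,\tau_j)^{-1}=Cn^{-\rho+d\delta}.$$

Covering $\mathbb R^d$ by unit balls shows that

$$\mathbb E_{q_u}\big[(1+|S-z|)^{-d-1}\mathbf 1\{\text{typical}\}\big]\le CQ(u).$$

Taking the supremum over $z$, we obtain

$$Q(u)\le Cn^{-\rho+d\delta}+Cn^{-\delta}Q(u)+CA(u).$$

For large $n$, the middle term can be absorbed into the left side.

The average of $q_u$ under $\mu$ is $W^n(\cdot|x^n)$. By Hoeffding's inequality, both $\int A\,d\mu$ and the probability of a non-typical sequence decay faster than every power of $n$. Every typical sequence has $q_u(y^n)\le Q(u)$. Markov's inequality applied to $A$ now gives

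$$\Pr\big\{P_{Y^n|X^nU}(Y^n|X^n,U)>Cn^{-\rho+d\delta}\big\}=O(n^{-2}).$$

*Step 4: Conclusion.* Lemma 2 with $M=n^{\rho-d\delta}/C$ and $L=O(n)$ gives

$$I(Y^n;U)\le\bar h(P^n)-(\rho-d\delta)\log n+O(1).$$

Theorem 1, applied to the family $\{P^n\}$, gives $h_0(P^n)\ge\bar h(P^n)-6$. Hence $R(K_n,P^n)\ge(\rho-d\delta)\log n-O(1)$. Since $\delta$ is arbitrary, part (b) follows. ∎
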